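\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}

\title{A Short Proof of Convergence to Berk-Nash Equilibrium\\ for an Agent with Two Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Oikonomou (2024) showed that when a myopic Bayesian agent with
misspecified beliefs chooses repeatedly between two actions, her action
frequency converges almost surely to a Berk-Nash equilibrium. Their proof
relies on the approximation of the learning process by a differential
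inclusion. We give a direct proof, about a page long, whose only outside
ingredient is the strong law of large numbers. The proof does not need their
general-position assumption, and it extends to forward-looking agents. We also
shorten the reduction behind their quasi-polynomial lower bound for computing
an approximate Berk-Nash equilibrium.
\end{abstract}

\section{Introduction}

A contract works through what the agent believes her actions will achieve. A
salesperson on commission, for example, decides how hard to work according to
her own theory of how effort turns into sales. She revises that theory with
experience, but every theory she entertains may be wrong, and her own choices
determine which evidence she sees. A principal who wants to evaluate a contract
needs to know where this process ends up.

The standard prediction is the Berk-Nash equilibrium of \citet{EP16}, in which
behavior is optimal for the beliefs that best fit the data generated by that
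behavior. Whether learning leads there is a separate question, since the agent
may switch actions forever \citep{Nyarko91}. \citet[Theorem~1]{LO24} answer it
for two actions and finitely many generic beliefs: with probability one, the
\emph{frequency} of each action converges, and the limit is a Berk-Nash
equilibrium. Their study of optimal contracts rests on this theorem.

Their proof has four steps. It imports a theorem of \citet{EPY21}, built on the
stochastic approximation theory of \citet{BHS05}, by which the frequency tracks
a differential inclusion over bounded windows of rescaled time. It then
describes the best-response correspondence through its break-points, shows that
solutions of the inclusion converge, and identifies their limits as equilibria.

In this paper, we prove the theorem directly on the realized sequence of
actions. We use one observation twice: if an action is played at arbitrarily
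late times at which the frequency approaches $x$, then it is a best response to
a belief that fits best at $x$. A frequency that did not converge would cross
some generic level infinitely often in each direction. Upward crossings use one
action and downward crossings use the other, so both actions would be best
responses to the single belief that fits best at that level. This is
impossible, so the limit exists. The same observation, applied at the limit,
shows that it is an equilibrium. There is no continuous-time system to
construct or analyze, and no conclusion to transfer back from it.

The other principal result of \citet{LO24} on equilibrium behavior is a
quasi-polynomial lower bound for agents with many actions, obtained by
reduction from the two-player games of \citet{Rubinstein16}. In
Section~\ref{sec:hardness}, which is independent of the convergence proof, we
give a shorter reduction from the same starting point. It uses three rewards
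where the original uses $n(n+1)$.

\subsection{Related Work}

That a misspecified posterior concentrates on the minimizers of
Kullback-Leibler divergence goes back to \citet{Berk66}. \citet{EP16} extend
this to endogenous data when behavior stabilizes, and \citet{EPY21} extend it
to arbitrary behavior by tracking action frequencies. Our
estimate~\eqref{eq:odds} is the finite case of their likelihood estimate, and
we prove it in full. Lemma~\ref{lem:justified} is close in spirit to the result
of \citet{EP25} that actions played infinitely often are Berk-Nash
rationalizable. \citet{FRS17} study cycles with two possible models,
\citet{FLS21} study limits of the actions themselves, and \citet{DCQ26} study a
misspecified agent who uses Thompson sampling.

The closest work is \citet{LO24}, which contains the only earlier proof of the
convergence theorem that we know of. The idea that a point with a unique best
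response can be passed in only one direction appears in their Lemma~3, for
solutions of the differential inclusion. Proving that a one-dimensional
frequency converges by ruling out repeated crossings is also classical for urn
processes \citep{HLS80,Pemantle07}. Our contribution is to show that the
likelihood estimate, evaluated at the crossing times, is all that this argument
needs. In Section~\ref{sec:hardness}, the correspondence of actions to rows and
of beliefs to columns is that of \citet{LO24}; only the encoding of the payoffs
differs.

\section{Preliminaries}

We use the model of \citet{LO24}. There is a finite set $A$ of actions and a
finite set $R\subseteq\mathbb{R}$ of rewards. Action $a$ costs the agent $C(a)$
and produces a reward with distribution $F_a$. A fixed contract
$P:R\to\mathbb{R}_+$ pays her $P(r)$ when the reward is $r$.

\subsection{Beliefs and Misspecification}

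A \emph{belief} $B$ specifies a distribution $B_a\in\Delta(R)$ for each action
$a$. Under $B$, the agent values action $a$ at
\[
V(a,B)=\E_{r\sim B_a}[P(r)]-C(a),
\]
and for a distribution $\mu$ over beliefs we put
$V(a,\mu)=\E_{B\sim\mu}[V(a,B)]$. A \emph{best response} to $B$ or to $\mu$ is
an action maximizing the corresponding value. The agent has a full-support
prior $\rho$ on a finite set $\cB$ of beliefs, which need not contain the truth
$F$. The divergences
\[
\KL{F_a}{B_a}=\E_{r\sim F_a}\left[\log\frac{F_a(r)}{B_a(r)}\right]
\]
are finite.\footnote{These are also the standing conditions of \citet{LO24}.
Their Appendix~A takes $\cB$ finite and $\rho$ of full support, and their
Assumption~1 places the vectors of divergences in $\mathbb{R}^2$.}

\subsubsection{Berk-Nash Equilibrium}

A distribution $\alpha\in\Delta(A)$ is a \emph{Berk-Nash equilibrium} if some
$\mu\in\Delta(\cB)$, which we call a \emph{witness}, has the following two
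properties.
\begin{itemize}
\item \emph{Optimality.} Every action in the support of $\alpha$ is a best
response to $\mu$.
\item \emph{Consistency.} Every belief in the support of $\mu$ minimizes
$\E_{a\sim\alpha}[\KL{F_a}{B_a}]$ over $B\in\cB$.
\end{itemize}
In an \emph{$\epsilon$-Berk-Nash equilibrium}, consistency is unchanged and
optimality is weakened to
$\E_{a\sim\alpha}[V(a,\mu)]\ge\max_a V(a,\mu)-\epsilon$.

\subsubsection{The Learning Agent}

The agent starts from $\mu_0=\rho$. In period $t\ge1$ she plays a best response
$a_t$ to $\mu_{t-1}$, observes a fresh draw $r_t\sim F_{a_t}$, and updates to
$\mu_t(B)\propto\mu_{t-1}(B)\,B_{a_t}(r_t)$. Her tie-breaking rule is arbitrary,
and may be random and history-dependent.

The one probabilistic fact needed for the main theorem is the strong law of
large numbers for martingales: if $\xi_1,\xi_2,\dots$ are uniformly bounded and
each has conditional mean zero given the earlier ones, then
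$\xi_1+\dots+\xi_t=o(t)$ almost surely \citep{Azuma67}.

\section{Convergence to Berk-Nash with Two Actions}
\label{sec:convergence}

In this section $A=\{1,2\}$, and we make two assumptions.

\begin{assumption}[Distinct Divergences]\label{as:distinct}
No two beliefs in $\cB$ have the same vector
$\bigl(\KL{F_1}{B_1},\KL{F_2}{B_2}\bigr)$.
\end{assumption}

\begin{assumption}[Unique Best Responses]\label{as:unique}
$V(1,B)\ne V(2,B)$ for every $B\in\cB$.
\end{assumption}

Assumption~\ref{as:distinct} is weaker than Assumption~1 of \citet{LO24}, which
requires the vectors to differ in both coordinates and no three of them to be
collinear. Assumption~\ref{as:unique} is their Assumption~2.\footnote{They
illustrate it with an inequality between expected rewards. The condition that
they state in words, and use in their proofs, is uniqueness of the best
response.} We use the following notation.
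\begin{itemize}
\item A distribution over actions is identified with the probability
$x\in[0,1]$ of action $1$, and $x_t=\frac1t\,|\{s\le t:a_s=1\}|$ is the action
frequency after $t$ periods.
\item The expected divergence of belief $B$ is the affine function
\[
K_B(x)=x\,\KL{F_1}{B_1}+(1-x)\,\KL{F_2}{B_2},
\]
and $\cB(x)=\argmin_{B\in\cB}K_B(x)$ is the set of beliefs that fit best at $x$.
\item An action is \emph{justified at $x$} if it is a best response to some
belief in $\cB(x)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:distinct} and~\ref{as:unique}, with probability one,
$\lim_{t\to\infty}x_t$ exists and is a Berk-Nash equilibrium.
\end{theorem}

The proof uses one lemma, which needs neither assumption.

\begin{lemma}\label{lem:justified}
With probability one, the following holds simultaneously for every $x\in[0,1]$,
every action $a$, and every infinite set $T$ of periods. If $x_t\to x$ along
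$T$, and $a_{t+1}=a$ for all $t\in T$, then $a$ is justified at $x$.
\end{lemma}

\begin{proof}
Let $\ell_s(B)=\log\bigl(F_{a_s}(r_s)/B_{a_s}(r_s)\bigr)$. These variables are
uniformly bounded, because $R$ is finite and the divergences are finite. Given
$a_s$ and the earlier history, $\ell_s(B)$ has mean $\KL{F_{a_s}}{B_{a_s}}$, and
the first $t$ of these means add up to $tK_B(x_t)$. By the strong law, almost
surely $\sum_{s\le t}\ell_s(B)=tK_B(x_t)+o(t)$ for every $B\in\cB$. Bayes' rule
gives $\mu_t(B)\propto\rho(B)\exp\bigl(-\sum_{s\le t}\ell_s(B)\bigr)$, so almost
surely
\begin{equation}\label{eq:odds}
\frac1t\log\frac{\mu_t(B)}{\mu_t(B')}=K_{B'}(x_t)-K_B(x_t)+o(1)
\qquad\text{for all }B,B'\in\cB .
\end{equation}

Fix a realization satisfying~\eqref{eq:odds}, and take $x$, $a$, $T$ as in the
statement. If $B\notin\cB(x)$ and $B'\in\cB(x)$, the right side
of~\eqref{eq:odds} has a negative limit along $T$, so $\mu_t(B)\to0$ along $T$.
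Let $d(B)=V(a,B)-V(a',B)$, where $a'$ is the other action. For $t\in T$, action
$a$ is a best response to $\mu_t$, and therefore
\begin{equation}\label{eq:opt}
0\le\sum_{B\in\cB}\mu_t(B)\,d(B)\le\max_{B\in\cB(x)}d(B)+o(1).
\end{equation}
Hence $d(B)\ge0$ for some $B\in\cB(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realization on which the conclusion of Lemma~\ref{lem:justified} holds.

\emph{The limit exists.} Suppose that $\liminf x_t<\limsup x_t$. By
Assumption~\ref{as:distinct}, any two of the finitely many affine functions
$K_B$ agree at no more than one point. So we can choose
$x\in(\liminf x_t,\limsup x_t)$ at which no two agree. Then $\cB(x)$ is a
singleton, and by Assumption~\ref{as:unique} only one action is justified at
$x$. On the other hand, each of the crossings
\[
x_t\le x<x_{t+1}\qquad\text{and}\qquad x_t>x\ge x_{t+1}
\]
occurs for infinitely many $t$. The first forces $a_{t+1}=1$, the second forces
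$a_{t+1}=2$, and in both cases $|x_t-x|\le|x_{t+1}-x_t|\le\frac1{t+1}$. By
Lemma~\ref{lem:justified}, both actions are justified at $x$, a contradiction.

\emph{The limit is an equilibrium.} Now let $x=\lim x_t$. Each action in the
support of $x$ is played infinitely often, so it is justified at $x$ by
Lemma~\ref{lem:justified}. If the support is a single action, the point mass on
a belief that justifies it is a witness. Otherwise there are $B,B'\in\cB(x)$
with
\[
V(1,B)-V(2,B)\ \ge\ 0\ \ge\ V(1,B')-V(2,B').
\]
Some mixture of $B$ and $B'$ then makes the agent indifferent between the two
actions, and this mixture is a witness.
\end{proof}

The next proposition records how far the hypotheses can be relaxed. Its first
part corresponds to the observation of \citet{LO24} that indifferent beliefs do
not influence the agent's choices. The proof is in Appendix~\ref{apx:scope}.

\begin{proposition}\label{prop:scope}
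\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}, Assumption~\ref{as:unique} can be
weakened to $V(1,B)\ne V(2,B)$ for at least one $B\in\cB$.
\item[(ii)] Under Assumptions~\ref{as:distinct} and~\ref{as:unique},
Theorem~\ref{thm:main} also holds for an agent who maximizes expected discounted
utility, with any discount factor $\beta\in[0,1)$.
\item[(iii)] Under Assumption~\ref{as:unique} alone, $x_t$ can diverge with
probability one.
\end{enumerate}
\end{proposition}

\section{Computational Hardness with Three Rewards}
\label{sec:hardness}

In this section, we turn to an agent with $n$ actions and reprove Theorem~2 of
\citet{LO24}. Given payoff matrices $Y,Z\in[0,1]^{n\times n}$, a pair
$\alpha,\mu\in\Delta([n])$ is an \emph{$\epsilon$-Nash equilibrium} if
\begin{equation}\label{eq:nash}
\alpha^\top Y\mu\ge(Y\mu)_i-\epsilon
\quad\text{and}\quad
\alpha^\top Z\mu\ge(\alpha^\top Z)_j-\epsilon
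\qquad\text{for all }i,j\in[n].
\end{equation}
The Exponential Time Hypothesis (ETH) for PPAD says that End-of-the-Line
instances of size $n$ need $2^{\tilde\Omega(n)}$ time \citep{BPR16}. As in the
original proof, it enters only through the following result.

\begin{proposition}[\citealp{Rubinstein16}]\label{prop:rubinstein}
Assume the ETH for PPAD. For some constant $\epsilon>0$, finding an
$\epsilon$-Nash equilibrium of a game $Y,Z\in[0,1]^{n\times n}$ takes time at
least $n^{\log^{1-o(1)}n}$.
\end{proposition}

\begin{theorem}\label{thm:hard}
Assume the ETH for PPAD. For some constant $\epsilon'>0$, finding an
$\epsilon'$-Berk-Nash equilibrium of an instance with $n$ actions and
$\mathrm{poly}(n)$ bits takes time at least $n^{\log^{1-o(1)}n}$. This holds
even when $R=\{0,1,2\}$, all costs are zero, and $P(r)=r/2$.
\end{theorem}

The idea is to make the true reward deterministic. The divergence of a belief
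then depends on just one of its three probabilities, and the other two are free
to encode the agent's payoff.

\begin{proof}
Take $\epsilon$ and a game $(Y,Z)$ as in Proposition~\ref{prop:rubinstein}.
After decreasing $\epsilon$ and rounding the payoffs, we may assume that
$\epsilon\le1$ and that $\epsilon$ and all payoffs are rationals of constant bit
length. Let $A=[n]$, and let every action truly produce reward $1$ with
certainty. For each column $j$, define a belief $B^j$ by\footnote{If several
columns give the same belief, associate that belief with any one of them.}
\[
B^j_i(1)=q_{ij}:=\frac{1+\epsilon Z_{ij}}4,\qquad
B^j_i(2)=\frac{1-q_{ij}}2+\frac{Y_{ij}}4,\qquad
B^j_i(0)=\frac{1-q_{ij}}2-\frac{Y_{ij}}4 .
\]
These numbers add up to one, and they are nonnegative because
$\frac14\le q_{ij}\le\frac12$. With
$Z'_{ij}=\epsilon^{-1}\log(1+\epsilon Z_{ij})$, we have
\[
V(i,B^j)=\tfrac12+\tfrac14Y_{ij},\qquad
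\KL{F_i}{B^j_i}=\log4-\epsilon Z'_{ij},\qquad
Z_{ij}-\tfrac\epsilon2\le Z'_{ij}\le Z_{ij},
\]
where the last bound follows from $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$.

Put $\epsilon'=\epsilon/4$, and let $\alpha$ be an $\epsilon'$-Berk-Nash
equilibrium with witness $\mu$. Approximate optimality is exactly the first
condition in~\eqref{eq:nash}. Consistency says that $\mu$ is supported on
columns maximizing $(\alpha^\top Z')_j$, so for every $j$,
\[
\alpha^\top Z\mu\ \ge\ \alpha^\top Z'\mu\ \ge\ (\alpha^\top Z')_j\ \ge\
(\alpha^\top Z)_j-\tfrac\epsilon2 .
\]
Thus, for this $\alpha$, the system~\eqref{eq:nash} is a feasible linear program
in $\mu$. An algorithm that finds $\alpha$ in time $\tau(n)$ writes at most
$\tau(n)$ bits, so solving this program yields an $\epsilon$-Nash equilibrium in
total time $(n+\tau(n))^{O(1)}$. Proposition~\ref{prop:rubinstein} now gives
$\tau(n)\ge n^{\log^{1-o(1)}n}$, since a constant factor in the exponent is
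absorbed by the $o(1)$.
\end{proof}

\section{Conclusions and Discussions}

Convergence to Berk-Nash equilibrium with two actions follows from the law of
large numbers and from the fact that a bounded, divergent real sequence crosses
an interval of levels infinitely often in both directions. With three actions
the frequency moves in a triangle, where it can circle without retracing its
path, and \citet{LO24} give an example of divergence. With infinitely many
beliefs, the crossing argument would need a uniform version
of~\eqref{eq:odds} and a dense set of levels at which only one action is
justified. It would be interesting to know which natural families of beliefs
have the latter property.

\appendix
\section{Missing Proofs for the Extensions}
\label{apx:scope}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
(i) Let $\cB'\ne\emptyset$ be the set of beliefs with $V(1,B)\ne V(2,B)$. The
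other beliefs contribute nothing to $V(1,\mu_t)-V(2,\mu_t)$. Hence $a_{t+1}$ is
also a best response to $\mu_t(\cdot\mid\cB')$, which is the posterior arising
from the prior $\rho(\cdot\mid\cB')$. By Theorem~\ref{thm:main}, $x_t$ converges
almost surely to an equilibrium $x$ of the model with belief set $\cB'$. If
$\cB(x)$ contains an indifferent belief, the point mass on that belief is a
witness for $x$ in the original model. Otherwise the two models have the same
best-fitting beliefs at $x$, and so the same witnesses.

(ii) Myopia was used only in~\eqref{eq:opt}. In the notation of
Lemma~\ref{lem:justified}, for $t\in T$ the agent's optimal plan after period
$t$ begins with $a$. Under belief $B$, its advantage over playing $a'$ forever
is $N_t(B)\,d(B)$, where $N_t(B)\in[1,\frac1{1-\beta}]$ is the expected
discounted number of uses of $a$ under $B$. If $m=\max_{B\in\cB(x)}d(B)$ were
negative, then along $T$ we would have
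\[
0\le\sum_{B\in\cB}\mu_t(B)\,N_t(B)\,d(B)\le m+o(1),
\]
which is impossible. So Lemma~\ref{lem:justified} still holds, and the proof of
Theorem~\ref{thm:main} applies unchanged.

(iii) We adapt the coin-tossing example of \citet{Berk66}. Let $R=\{0,1\}$ and
$P(r)=r$, let the costs be zero, and let $F_1$ and $F_2$ be uniform. The prior
is uniform on two beliefs $B,B'$ with $B_1(1)=B_2(0)=\frac23$ and
$B'_1(1)=B'_2(0)=\frac13$, and ties go to action $2$.
Assumption~\ref{as:unique} holds. Whichever action is played,
$W_t=\log_2(\mu_t(B)/\mu_t(B'))$ moves by $\pm1$ with equal probability, so it
is a simple random walk. Moreover, $a_{t+1}=1$ exactly when $W_t>0$.

We use two classical facts \citep{Feller71}. By the arcsine law, the fraction of
time that a simple random walk is positive converges in distribution to a
nondegenerate law, and hence so does $x_t$. By the Hewitt--Savage law, a random
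variable unchanged by finite permutations of the steps is almost surely
constant, and this applies to $\liminf x_t$ and $\limsup x_t$. The two constants
differ, since otherwise $x_t$ would converge in distribution to a constant.
\end{proof}

\end{document}
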